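# How Transformers Fail to Learn Causal Structure When Their Layers Are Trained Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Nichani, Damian and Lee proved that a simplified two-layer transformer recovers a latent causal forest and approaches the optimal in-context loss, provided that its layers are trained one after the other. We show that this proviso cannot be removed. On a forest of five-node stars, with a prior that meets all of their assumptions, simultaneous training from the same initialization fails at every training time. With alphabet size $S$ and context length $T\ge S^5$, it never beats uniform guessing by more than $O((\log T/S)^{1/3})$. A loss that stage-wise training reaches with polynomial context therefore requires exponential context under simultaneous training. The cause is that correlations between siblings give the second layer the wrong sign, and a descent method cannot change this sign afterwards. We prove that no first layer can compensate for it. In the limit of small initialization, we also find a sharp threshold on the ratio of the learning rates. Above it the model attends to parents, and below it the model attends to siblings.

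## 1 Introduction

An induction head [12] needs two attention layers to cooperate. The first copies an earlier token to each position, and the second looks for positions whose copied token matches the query. The gradient of each layer depends on what the other has learned. Many analyses avoid this coupling by training one layer at a time [3, 4, 11].

Nichani, Damian and Lee [11], henceforth NDL, give such an analysis for sequences generated along a latent causal forest. They freeze the second layer at a tiny positive multiple of the identity and train the first. Its gradient is largest on the edges of the forest, where it equals a $\chi^2$-mutual information. They then freeze the first layer and train the second.

In practice both layers are trained together. One might expect this to change little, because the graph is visible in the gradient from the start. This motivates the question:

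> **Does the guarantee for learning causal structure survive when the layers are trained simultaneously?**

### 1.1 Our Contributions

We show that it does not. We keep the task, model, loss and assumptions of NDL, and change only the schedule.

- We construct an instance on which simultaneous training stays within $O((\log T/S)^{1/3})$ of the uniform-guessing loss, or above it, forever (Theorem 1). From zero initialization this holds for every learning-rate schedule that keeps the loss nonincreasing.
- The proof includes a lower bound for all weights whose second layer has the wrong sign (Lemma 5). It requires no bound on the size of the weights.
- In the limit of small initialization we determine which graph is learned (Theorem 2). The answer switches from parents to siblings at a sharp threshold, which matches the condition of Theorem 1 up to a constant.
- We compute the initial sign for general priors and forests (Theorem 3). For long Markov chains, input-label pairs, and forests of trees with at most four nodes, it is correct for every admissible prior. Our five-node stars are thus the smallest trees that cause this failure.

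### 1.2 Related Work

**Stage-wise training.** Bietti et al. [3] study induction heads through successive gradient steps on separate matrices. Chen et al. [4] prove a stage-wise guarantee for $n$-grams. In their experiments without stages, the model first selects a false parent set and later recovers. In our example the loss provably does not recover. Cheng et al. [5] learn graphs with several parents using one layer and a different objective.

**Simultaneous training.** Edelman et al. [6] show that, for a linear model on two-state Markov chains, the first gradient of the second layer points the right way. Musat et al. [10] prove that a three-parameter gradient flow from zero forms an induction head on item-label pairs. They observe that uniform masked attention supplies the second layer's first signal. Gibson, Cui and Reddy [7] identify statistical biases that guide training towards an induction head on Markov chains. We study this initial signal on branching graphs, where it can point the wrong way. We know of no earlier instance of the NDL task that provably separates the two schedules.

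**Bad basins and tools.** Makkuva et al. [8] find initialization-dependent local minima for a one-layer transformer trained on a single Markov chain. Sign obstructions are also known for deep linear networks [1]. Our Lemma 6 uses the martingale view of sampling against an adaptive adversary, due to Ben-Eliezer and Yogev [2]. Our analysis of a single softmax row follows NDL and the bandit analysis of Mei et al. [9].

## 2 Setup

### 2.1 Transformer Architecture

We use the reduced two-layer model of [11, Lemma 1]. Its parameters are $\theta=(A^{(1)},A^{(2)})\in\mathbb R^{T\times T}\times\mathbb R^{S\times S}$. On input $s_{1:T}\in[S]^T$ it computes

$$w_{ij}=\frac{\exp A^{(1)}_{ij}}{\sum_{k\le i}\exp A^{(1)}_{ik}}\quad(j\le i),\qquad z_i=\sum_{j\le i}w_{ij}A^{(2)}_{s_T,s_j},\qquad v_i=\frac{e^{z_i}}{\sum_k e^{z_k}},\qquad f=\sum_i v_ie_{s_i}.$$

Here $w$ and $v$ are the attention weights of the two layers, and $f$ is the predicted distribution of the next token.

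### 2.2 Problem Setup

Fix a forest on $[T]$ in which each non-root $i$ has a parent $p(i)<i$, and position $T$ is isolated. For each sequence, a transition matrix $\pi$ is drawn from a prior. Let $\mu_\pi$ be its stationary law. A root $i<T$ has $s_i\sim\mu_\pi$, a non-root has $s_i\sim\pi(\cdot\mid s_{p(i)})$, and the query $s_T$ is uniform and independent.

Let $T_{\rm eff}$ be $T$ divided by the largest number of leaves in a tree. For $0<\epsilon\le T_{\rm eff}^{-1/2}$, the population loss and its benchmark are

$$L(\theta)=-\mathbb E\sum_{s'}\pi(s'\mid s_T)\log(f_{s'}+\epsilon),\qquad L^*=-\mathbb E\sum_{s'}\pi(s'\mid s_T)\log\pi(s'\mid s_T).$$

**Assumption 1** ([11, Assumptions 1 and 2])**.** For some $\gamma>0$:

- Almost surely $\min_{s,s'}\pi(s'\mid s)>\gamma/S$ and $\sum_s\|\pi(\cdot\mid s)-\mu_\pi\|_2^2\ge\gamma^2/S$.
- The prior is invariant under relabeling the alphabet, and $\mathbb E\pi=\mathbf 1\mathbf 1^\top/S$.
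- At most $(1-\gamma)T$ positions are roots.

**The stage-wise guarantee** ([11, Theorem 1 and its proof])**.** Suppose Assumption 1 holds, $T_{\rm eff}\ge\mathrm{poly}(S,1/\gamma)$, and $\epsilon=T_{\rm eff}^{-1/2}$. Start from $A^{(1)}=0$ and $A^{(2)}=\beta_0I$, with $\beta_0>0$ sufficiently small. Gradient descent on $A^{(1)}$ followed by gradient descent on $A^{(2)}$, with suitable rates and durations, achieves

$$L-L^*\le\mathrm{poly}(S,1/\gamma)\frac{\log T}{T_{\rm eff}^{c\gamma}},\qquad w_{i,p(i)}\ge1-\frac{\mathrm{poly}(S,1/\gamma)}{T}\quad\text{for every non-root }i.\tag{1}$$

### 2.3 The Example

Our sequences resemble few-shot prompts in which each input is followed by four independent noisy labels.

**Construction 1 (Star instance).** Let $S$ be even and $T=5n+1$. For $a\in[n]$, the block $B_a=\{5a-4,\dots,5a\}$ is a star whose first position is the parent of the other four. Draw a balanced function $\chi:[S]\to\{\pm1\}$ uniformly. Independently, let $\lambda=-0.9$ with probability $0.1$, and $\lambda=0.1$ otherwise. Set

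$$\pi(s'\mid s)=\frac{1+\lambda\chi(s)\chi(s')}{S}.$$

The relevant moments are

$$\mathbb E\lambda=0,\qquad\mathbb E\lambda^2=0.09,\qquad\mathbb E\lambda^3=-0.072.$$

The law $\mu_\pi$ is uniform, every entry of $\pi$ is at least $0.1/S$, and $\sum_s\|\pi(\cdot\mid s)-\mu_\pi\|_2^2=\lambda^2$. Hence Assumption 1 holds with $\gamma=1/20$, and $T_{\rm eff}=T/4$. Pinsker's inequality gives

$$L^*\le\log S-\tfrac12\mathbb E\lambda^2=\log S-0.045.\tag{2}$$

For the star instance we always assume that $S$ exceeds a large absolute constant and that $T\ge S^5$. The constants $c,C$ and those in $O(\cdot)$ are absolute, except in Theorem 3 and its proof.

## 3 What Does the Second Layer Learn First?

Let $\Pi=I-\mathbf 1\mathbf 1^\top/S$. Call $\theta$ *symmetric* if $A^{(2)}=\beta I+\alpha\mathbf 1\mathbf 1^\top$. The output does not depend on $\alpha$, so we write the loss as $L(A^{(1)},\beta)$ and take

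$$z_i=\beta\sum_{j\le i}w_{ij}y_j,\qquad y_j=\mathbf 1(s_j=s_T).$$

A positive $\beta$ rewards matches with the query, as an induction head does. A negative $\beta$ penalizes them. Define

$$r_i=Tv_i\left(\frac{\pi(s_i\mid s_T)}{f_{s_i}+\epsilon}-\sum_{s'}\frac{\pi(s'\mid s_T)f_{s'}}{f_{s'}+\epsilon}\right),\qquad G_{ij}(\theta)=S\,\mathbb E[r_iy_j].$$

Note that $\sum_ir_i=0$. Also $|r_i|\le T$, because $f_{s_i}\ge v_i$.

**Lemma 1 (Gradients).** Under Assumption 1, at every symmetric $\theta$,

$$\nabla_{A^{(2)}}L=\frac{\partial_\beta L}{S-1}\Pi,\qquad\partial_\beta L=-\frac1{ST}\sum_{j\le i}w_{ij}G_{ij},\qquad\frac{\partial L}{\partial A^{(1)}_{ij}}=-\frac{\beta w_{ij}}{ST}\Big(G_{ij}-\sum_{k\le i}w_{ik}G_{ik}\Big).$$

Moreover $|\partial_\beta L|\le1$ and $|\partial_\beta^2L|\le1/4$.

In particular, training preserves symmetry. At $\beta=0$ the prediction is the empirical token frequency $\hat\mu$, whatever the first layer is. The loss then takes a constant value $L_0$, and $G_{ij}$ takes a constant value $\hat g_{ij}$. Put

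$$F(A^{(1)})=\sum_{j\le i}w_{ij}\hat g_{ij}=-ST\,\partial_\beta L(A^{(1)},0).\tag{3}$$

**Lemma 2 (The initial signal has the wrong sign).** On the star instance, let $g_{ij}=0.09$ if $i$ and $j$ are adjacent, $g_{ij}=-0.072$ if they are distinct siblings, and $g_{ij}=0$ otherwise. For every symmetric $\theta$ with $|\beta|\le1/T$,

$$\max_{i,j}|G_{ij}(\theta)-g_{ij}|\le\zeta:=CT^{-1/20}.$$

Furthermore, $F(0)=-0.0144\log T+O(1)$.

Within the row of a leaf, the parent has the largest entry, as NDL show. The second layer, however, responds to the row averages. Each star has four edges and six sibling pairs, and

$$4(0.09)-6(0.072)<0.$$

So $\beta$ is pushed downwards. Once it is negative, the gradient of the first layer reverses, and attention moves away from the parents.

## 4 Main Results

### 4.1 Training Algorithm

Let $\eta_1(t),\eta_2(t)\ge0$ be piecewise constant learning rates. A *run* is a continuous path satisfying

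$$\dot A^{(k)}(t)=-\eta_k(t)\,\nabla_{A^{(k)}}L(\theta(\underline t)),\qquad k=1,2.$$

Taking $\underline t=t$ gives gradient flow. Taking $\underline t=\lfloor t\rfloor$, with rates constant between integers, gives gradient descent with linear interpolation between iterates.

A run is *descending* if $L(\theta(t))$ is nonincreasing. Gradient flow is always descending. Gradient descent is descending if, at each step, $\max(\eta_1,\eta_2)$ is at most the reciprocal of the Lipschitz constant of $\nabla L$ along that step.

### 4.2 Main Theorem

**Theorem 1 (Simultaneous training fails).** On the star instance, consider a descending run from $A^{(1)}=0$ and $A^{(2)}=\beta_0I$, where $0\le\beta_0\le1/(ST)$. Suppose that

$$(S-1)\beta_0^2\,\eta_1(t)\le c\,(\log T)^2\,\eta_2(t)\qquad\text{for all }t.\tag{4}$$

Then, for every $t\ge0$,

$$L(\theta(t))\ge\log S-C\Big(\frac{\log T}{S}\Big)^{1/3}\qquad\text{and}\qquad L(\theta(t))-L^*\ge\frac{c}{\log T}.$$

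Condition (4) holds for equal learning rates, and even when the first layer is $ST^2$ times faster than the second. If $\beta_0=0$, it holds for every schedule, including any alternation between the layers. Stage-wise training escapes it by taking $\beta_0>0$ and starting with $\eta_2=0$.

To compare the schedules, let $T$ be a sufficiently large polynomial in $S$ and let $S\to\infty$. By (1), stage-wise training has excess loss tending to zero. By (2) and Theorem 1, simultaneous training has excess loss at least $0.045-o(1)$ at all times. It cannot reach excess loss $0.04$ unless $T\ge e^{\Omega(S)}$. For fixed $S$, the polynomial rate in (1) becomes at best logarithmic.

The next result shows which graph is learned when the second layer is small and slow. It allows an initialization that is not symmetric.

**Theorem 2 (Sharp threshold).** On the star instance there is a number $b_*=\Theta(\log T)$ with the following property. Fix $Q\in\mathbb R^{S\times S}$ and $\delta\in(0,1)$, and put $b_0=\operatorname{tr}(\Pi Q)/(S-1)$. Run gradient flow with constant rates, where

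$$A^{(1)}(0)=0,\qquad A^{(2)}(0)=\kappa Q,\qquad\eta_2/\eta_1=(S-1)\kappa^2.$$

For all sufficiently small $\kappa>0$:

1. If $b_0>b_*$, there is a time at which every leaf gives weight more than $1-\delta$ to its parent.
2. If $b_0<b_*$, there is a time at which every leaf gives weight less than $\delta$ to its parent. At that time, every leaf with an earlier sibling gives total weight more than $1-\delta$ to its siblings.

Both conclusions persist under sufficiently small perturbations of the initial weights.

When $A^{(2)}(0)=\beta_0I$, we have $b_0^2=(S-1)\beta_0^2\eta_1/\eta_2$. The quantity in (4) therefore governs graph recovery, and its critical value has order $(\log T)^2$. When $Q$ has independent standard Gaussian entries, $b_0\sim N(0,1/(S-1))$, so the wrong graph is learned with high probability.

## 5 Proof Sketch

### 5.1 The Sign Cannot Be Corrected

The loss is constant on the hyperplane $\beta=0$. A run whose loss has fallen below that constant can never return to the hyperplane.

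**Lemma 3 (Barrier).** Under Assumption 1, consider a symmetric descending run. Suppose that at some time $\beta F(A^{(1)})>0$ and $|\beta|<8|F(A^{(1)})|/(ST)$. Then $\beta$ keeps its sign at all later times.

*Proof.* By Lemma 1 and (3), at that time $L\le L_0-\beta F/(ST)+\beta^2/8<L_0$. To change sign, the run would have to pass through $\beta=0$, where $L=L_0$. ∎

Under (4), $\beta$ reaches zero before the first layer can move enough to make $F$ positive.

**Lemma 4 (Trapping).** Under the hypotheses of Theorem 1, $\beta(t)\le\beta_0$ for all $t$.

### 5.2 No First Layer Can Compensate

A negative $\beta$ is not obviously harmful. Without the causal mask, replacing $w_{ij}$ by $(1-w_{ij})/(T-1)$ and $\beta$ by $-(T-1)\beta$ would leave the output unchanged. The lower bound must therefore use the mask.

**Lemma 5 (Lower bound for the wrong sign).** On the star instance, for every $A^{(1)}$ and every $\beta\le0$,

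$$L(A^{(1)},\beta)\ge\log S-C\Big(\frac{\log T}{S}\Big)^{1/3}\qquad\text{and}\qquad L(A^{(1)},\beta)-L^*\ge\frac c{\log T}.$$

Call star $a$ *marked*, and set $m_a=1$, if it contains the symbol $s_T$. Otherwise set $m_a=0$. Let $V_a=\sum_{i\in B_a}v_i$ be the attention it receives. Tokens in unmarked stars are almost uniform, so a good predictor must spread substantial attention over many marked stars. With $\beta\le0$ it cannot do so.

**Lemma 6 (Diffuse attention misses the marked stars).** On the star instance, for every $A^{(1)}$, $\beta\le0$ and $\delta\in[1/T,1]$,

$$\mathbb E\sum_am_a\min(V_a,\delta)\le\frac{40}S+9\delta\log T.$$

The reason is that earlier stars determine an upper bound on the unnormalized weight of star $a$. This bound is attained whenever the star is unmarked, so a martingale argument applies.

*Proof of Theorem 1.* By Lemma 4, $\beta(t)\le1/(ST)$. If $\beta(t)\le0$, apply Lemma 5. Otherwise apply it at $\beta=0$ and use $|\partial_\beta L|\le1$. The additional error $1/(ST)$ is absorbed into the constants. ∎

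Lemmas 1, 2 and 4 are proved in Appendix A, and Lemmas 5 and 6 in Appendix B. Appendix C proves Theorem 2 by reducing the limiting dynamics to one second-order differential equation.

## 6 Other Causal Graphs and Priors

For a general instance and $j<i<T$, put

$$g_{ij}=\mathbb E\frac{\pi(s_i\mid s_j)}{\mu_\pi(s_i)}-1.$$

This is the idealized gradient of NDL. Write $g_{\rm par}>0$ for its value on an edge and $g_{\rm sib}$ for its value on a pair of siblings.

**Theorem 3 (Sign criterion).** Suppose Assumption 1 holds and every tree has at most $\ell$ leaves. With constants depending only on $S,\gamma,\ell$,

$$F(0)=\sum_{i<T}\frac1i\sum_{j<i}g_{ij}+O(1).$$

Every descending run from $\theta=0$ has $\beta(t)F(0)\ge0$ for all $t$. In addition:

1. If every tree is a directed path or has at most four nodes, then
$$F(0)\ge\frac{\gamma g_{\rm par}}S\sum_{i\text{ non-root}}\frac1i-O(1).$$
2. If the forest consists of consecutive stars with $d$ leaves, then
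$$F(0)=\frac{d\,g_{\rm par}+\binom d2g_{\rm sib}}{d+1}\log T+O(1).$$

Part 1 gives the correct sign for large $T$ whenever the sum diverges. This covers both running examples of NDL, the Markov chain and input-label pairs. By part 2, every admissible prior with $g_{\rm sib}<0$ gives the wrong sign for large $T$ once $d>1+2g_{\rm par}/|g_{\rm sib}|$. The proof is in Appendix D.

Like the main theorem of NDL, our results concern the reduced model and population gradients. The all-time bound in Theorem 1 uses symmetry and descent. Theorem 2 dispenses with symmetry, but describes only a finite time and the limit $\kappa\to0$. We do not prove that the failure persists under gradient noise or when further blocks of the transformer are trained.

## Appendix A. Analyzing the Dynamics

### A.1 Proof of Lemma 1

The symmetry argument is that of NDL. The loss is unchanged when $A^{(2)}$ is conjugated by a permutation matrix. At a symmetric point, $\nabla_{A^{(2)}}L$ therefore lies in the span of $I$ and $\mathbf 1\mathbf 1^\top$. It is orthogonal to $\mathbf 1\mathbf 1^\top$, and its trace is $\partial_\beta L$. This gives the first formula.

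Since $\partial f_{s'}/\partial z_i=v_i(\mathbf 1(s_i=s')-f_{s'})$, the loss on one sequence has derivative $-r_i/T$ in $z_i$. The other two formulas follow by the chain rule.

Finally, put $u_i=\sum_{j\le i}w_{ij}y_j\in[0,1]$. Then

$$\log(f_{s'}+\epsilon)=\log\sum_i\big(\mathbf 1(s_i=s')+\epsilon\big)e^{\beta u_i}-\log\sum_ie^{\beta u_i}.$$

The first derivative in $\beta$ is a difference of two means of $[0,1]$-valued variables. The second is a difference of two variances of such variables. ∎

### A.2 Proof of Lemma 2

**The entries.** Let $r_i^0=S\pi(s_i\mid s_T)-1=\lambda\chi(s_i)\chi(s_T)$. For $i,j<T$, averaging over the independent uniform query gives

$$S\,\mathbb E[r_i^0y_j]=\mathbb E[\lambda\chi(s_i)\chi(s_j)].$$

Given $\pi$, the sign of a root is uniform, and the sign of a leaf has conditional mean $\lambda$ times the sign of its parent. The expectation is therefore $\mathbb E\lambda$ for $i=j$, $\mathbb E\lambda^2$ on an edge, $\mathbb E\lambda^3$ for siblings, and zero across stars.

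For $i=T$, the variable $r_T^0=\lambda$ is independent of $y_j$. For $j=T$, we have $y_T=1$ and $\mathbb Er_i^0=0$. Thus $S\,\mathbb E[r_i^0y_j]=g_{ij}$ in all cases.

Given $\pi$, the frequency $\hat\mu(s')$ has mean $1/S$ and is a sum of $n+1$ independent terms in $[0,5/T]$. By Hoeffding's inequality,

$$\max_{s'}|\hat\mu(s')-1/S|\le T^{-9/20}$$

except with probability $2S\exp(-T^{1/10}/5)$.

On this event, both $Tv_i$ and $f_{s'}/\hat\mu(s')$ lie in $[e^{-|\beta|},e^{|\beta|}]$. Since $\epsilon\le2T^{-1/2}$, we get $S(f_{s'}+\epsilon)=1+O(ST^{-9/20})$, and hence $r_i=r_i^0+O(ST^{-9/20})$. Off the event, $|r_i-r_i^0|\le T+1$. Using $S^2\le T^{2/5}$,

$$|G_{ij}-g_{ij}|\le S\,\mathbb E|r_i-r_i^0|\le CT^{-1/20}.$$

In particular,

$$|G_{ij}|\le1,\qquad\sum_{j\le i}|\hat g_{ij}|\le1+i\zeta,\qquad\sum_{i\le T}\frac{1+i\zeta}{i^2}=O(1).\tag{5}$$

**The sum.** The entrywise error is too large to sum directly, so we use an exact cancellation. Fix $j<T$. At $\beta=0$ the stars are exchangeable, so $\sum_{i\in B_a}\hat g_{ij}$ is the same for all $n-1$ stars not containing $j$. Also $\sum_{i=1}^T\hat g_{ij}=0$, because $\sum_ir_i=0$. Only six positions lie outside these $n-1$ stars. Therefore

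$$\Big|\sum_{i\in B_a}\hat g_{ij}\Big|\le\frac6{n-1}\qquad(j\notin B_a).$$

Writing $R_i=\sum_{j\le i}\hat g_{ij}$, we obtain

$$\sum_{i\in B_a}R_i=4(0.09)-6(0.072)+O(\zeta)+O(a/n).$$

Now $F(0)=\sum_iR_i/i$, and the term $i=T$ is $O(1)$. For $i\in B_a$ we have $|1/i-1/(5a)|\le4/i^2$. By (5), replacing $1/i$ with $1/(5a)$ costs $O(1)$ in total. Hence

$$F(0)=\sum_{a=1}^n\frac{-0.072+O(\zeta)+O(a/n)}{5a}+O(1)=-0.0144\log T+O(1).\qquad∎$$

### A.3 The First Layer Changes $F$ Slowly

**Lemma 7.** On the star instance, let $A^{(1)}(0)=0$, and let $\tau(t)$ be nondecreasing with $\tau(0)=0$. If $|\dot A^{(1)}_{ij}(t)|\le2\dot\tau(t)w_{ij}(\underline t)$ for all $j\le i$, then

$$|F(A^{(1)}(t))-F(0)|\le C_1\tau(t)$$

for an absolute constant $C_1$.

*Proof.* Fix $t$ and write $\tau=\tau(t)$. Each row $i<20\tau$ changes its contribution to $F$ by at most $2$.

Consider a row $i\ge20\tau$. While $\max_j|A^{(1)}_{ij}|\le1$, we have $w_{ij}\le e^2/i$, and so $|A^{(1)}_{ij}|\le15\tau/i\le3/4$. By continuity this bound holds up to time $t$. It follows that $|w_{ij}-1/i|\le C\tau/i^2$. The contribution of the row therefore changes by at most $C\tau(1+i\zeta)/i^2$. Summing and using (5) proves the claim. ∎

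### A.4 Proof of Lemma 4

Put $\Lambda=0.01\log T$. By Lemma 2, $F(0)\le-1.4\Lambda$. Let $t_1=\inf\{t:\beta(t)<0\}$, which may be infinite. For $t\le t_1$, define

$$\tau(t)=\frac1{ST}\int_0^t\eta_1(u)\beta(\underline u)\,du.$$

Let $t_2\le t_1$ be maximal such that $\beta\le2/(ST)$ and $F\le-1.2\Lambda$ hold up to time $t_2$. On this interval, Lemma 1 gives

$$ST\,\partial_\beta L\ge-F-ST\beta/4\ge\Lambda,\qquad\text{and so}\qquad-\dot\beta\ge\frac{\eta_2\Lambda}{(S-1)ST}.$$

In particular $0\le\beta\le\beta_0$ there. If $\beta_0=0$, then $\tau=0$. Otherwise (4) gives

$$\dot\tau\le\frac{\eta_1\beta_0}{ST}\le\frac{c(\log T)^2}{\beta_0}\cdot\frac{\eta_2}{(S-1)ST}\le\frac{c(\log T)^2}{\beta_0\Lambda}(-\dot\beta).$$

In both cases $\tau\le100c\log T$.

By Lemma 1 and (5), the hypothesis of Lemma 7 holds. If $c\le10^{-5}/C_1$, it follows that $F\le-1.3\Lambda$ up to time $t_2$. Both conditions defining $t_2$ hold with slack, so $t_2=t_1$.

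If $t_1=\infty$, we are done. Otherwise $\beta(t_1)=0$ and $F(A^{(1)}(t_1))<0$. There are times decreasing to $t_1$ at which $\beta<0$. Lemma 3 applies at all of these times that are close enough to $t_1$. Hence $\beta(t)<0$ for every $t>t_1$. ∎

## Appendix B. The Lower Bound for the Wrong Sign

Throughout this appendix $\beta\le0$, and we write $s=s_T$.

### B.1 Proof of Lemma 6

Condition on $\pi$ and $s$. The stars are then independent and identically distributed, and $q:=\mathbb P(m_a=1)\le5/S\le1/8$. Define

$$W_a=\sum_{i\in B_a}e^{z_i},\qquad\overline W_a=\sum_{i\in B_a}\exp\Big(\beta\sum_{j\le5a-5}w_{ij}y_j\Big),\qquad Z=\sum_{i=1}^Te^{z_i}.$$

Then $V_a=W_a/Z$. By the mask, $W_a$ is determined by the first $a$ stars, and $\overline W_a$ by the first $a-1$. Since $\beta\le0$, we have $W_a\le\overline W_a$, with equality when $m_a=0$.

We want to truncate the weights at $\delta Z$. This level depends on future stars and has no useful a priori range. We therefore use dyadic multiples of the weights of earlier stars as candidate levels.

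Fix $a_0\in[n]$ and an integer $l$ with $|l|\le\log_2T+1$. Set $U=2^lW_{a_0}$. For $a>a_0$, the variable $\xi_a=\min(\overline W_a/U,1)$ is determined by the first $a-1$ stars. Conditionally on those stars,

$$\mathbb E\exp\big(\xi_a[m_a-8q(1-m_a)]\big)=qe^{\xi_a}+(1-q)e^{-8q\xi_a}\le1+2q\xi_a-4q(1-q)\xi_a\le1.$$

Here we used $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. The product of these exponentials has expectation at most one. By Markov's inequality, with probability at least $1-T^{-3}$,

$$\sum_{a>a_0}m_a\xi_a\le8q\sum_{a>a_0}(1-m_a)\xi_a+3\log T.$$

Multiplying by $U$ gives

$$\sum_{a>a_0}m_a\min(W_a,U)\le8qZ+3U\log T.\tag{6}$$

There are at most $T^2$ pairs $(a_0,l)$, so (6) holds for all of them with probability at least $1-1/T$.

On this event, let $a_0$ be the first star with $W_{a_0}\ge\delta Z/T$. If there is none, the sum in the lemma is at most $\delta$. Otherwise the stars $a\le a_0$ contribute at most $2\delta$. Since $\delta Z/W_{a_0}\in[1/T,T]$, some admissible $l$ gives $\delta Z\le U<2\delta Z$. By (6), the later stars contribute at most $8q+6\delta\log T$.

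Off the event the sum is at most one, which adds at most $1/T\le\delta$ to the expectation. The total is at most $40/S+9\delta\log T$. ∎

### B.2 Proof of Lemma 5

Let $\mathcal Y$ be the $\sigma$-field generated by $\lambda,\chi,s$ and $y_{1:T}$. The weights $v_i$ and the marks are $\mathcal Y$-measurable. Given $\mathcal Y$, an unmarked star has its original law conditioned on an event of probability $1-q$. Each sign originally has mean zero. Hence

$$\big|\mathbb E[\chi(s_i)\mid\mathcal Y]\big|\le\frac q{1-q}\le\frac6S\qquad\text{for }i\text{ in an unmarked star}.\tag{7}$$

We also use $S\pi(s'\mid s)\le2$ and $S\epsilon\le2T^{-3/10}\le2S^{-3/2}$.

**The first bound.** Let $\omega=(\log T/S)^{1/3}$. We must show that

$$\log S-L=\mathbb E\sum_{s'}\pi(s'\mid s)\log\big(S(f_{s'}+\epsilon)\big)\le C\omega.$$

By Jensen's inequality the left side is at most $\log3$, so we may assume $\omega\le1$. Set $\delta=\omega/\log T$, which lies in $[1/T,1]$.

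Let $K$ consist of $s$ and all symbols in marked stars with $V_a>\delta$. Then $|K|\le6/\delta$, so

$$k:=\pi(K\mid s)\le\frac{12}{\delta S}=12\omega^2.$$

By Jensen's inequality, the symbols in $K$ contribute at most $k\log(3/k)$. By $\log x\le x-1$, the other symbols contribute at most

$$\sum_{i:\,s_i\notin K}v_i\big(1+\lambda\chi(s)\chi(s_i)\big)+S\epsilon-1+k.$$

Every position in this sum belongs to an unmarked star, or to a marked star with $V_a\le\delta$. The terms are nonnegative, so we may enlarge the sum to all positions in such stars.

By (7), the unmarked stars contribute at most $1+6/S$ in expectation. By Lemma 6, the marked ones contribute at most $80/S+18\omega$. Therefore

$$\log S-L\le\mathbb E\big[k+k\log(3/k)\big]+S\epsilon+\frac{86}S+18\omega\le C\omega,$$

where we used $k+k\log(3/k)\le C\sqrt k$ for $k\in(0,1]$.

**The second bound.** Let $\Delta^2=\mathbb E\|f-\pi(\cdot\mid s)\|_1^2$. Condition on $\mathcal Y$ and on all the signs $\chi(s_i)$. The kernel depends on symbols only through their signs. The tokens with $y_i=0$ are therefore independent, and each is uniform on a set of at least $S/2-1\ge2$ symbols. The conditional variance of $f$ gives

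$$\Delta^2\ge\mathbb E\|f-\pi(\cdot\mid s)\|_2^2\ge\frac12\,\mathbb E\sum_{i:\,y_i=0}v_i^2.\tag{8}$$

Define $\psi(s')=\operatorname{sgn}(\lambda)\chi(s)\chi(s')\mathbf 1(s'\ne s)$. Since $\langle\psi,\pi(\cdot\mid s)\rangle\ge|\lambda|-2/S$,

$$\mathbb E\langle\psi,f\rangle\ge0.1-\frac2S-\Delta.$$

For an upper bound, note that positions with $y_i=1$ contribute nothing to $\langle\psi,f\rangle$. Every $i\in B_a$ satisfies $v_i\le\min(V_a,\delta)+v_i^2/\delta$. We apply this to the marked stars and (7) to the unmarked ones. With Lemma 6 and (8), this gives

$$\mathbb E\langle\psi,f\rangle\le\frac6S+5\Big(\frac{40}S+9\delta\log T\Big)+\frac{2\Delta^2}\delta.$$

Now take $\delta=1/(1000\log T)$, and assume $208/S\le0.005$. The last two displays imply $\Delta+2\Delta^2/\delta\ge0.05$. Hence $\Delta^2\ge c/\log T$.

Finally, $\tilde f=(f+\epsilon\mathbf 1)/(1+S\epsilon)$ is a probability vector with $\|\tilde f-f\|_1\le2S\epsilon$. Pinsker's inequality gives, after decreasing $c$,

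$$L-L^*=\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\tilde f\big)-\log(1+S\epsilon)\ge\tfrac12(\Delta-2S\epsilon)^2-S\epsilon\ge\frac c{\log T}.\qquad∎$$

## Appendix C. Proof of Theorem 2

### C.1 The Limiting System

Write $A=A^{(1)}$ and $A^{(2)}=\kappa N$. Since $L(A,0)=L_0$ for every $A$, the function

$$H_\kappa(A,N)=\frac{ST}\kappa\big(L_0-L(A,\kappa N)\big)$$

extends smoothly to $\kappa=0$. By Lemma 1, $H_0(A,N)=bF(A)$, where $b=\operatorname{tr}(\Pi N)/(S-1)$.

In the rescaled time $\eta_1\kappa t/(ST)$, the flow is $\dot A=\nabla_AH_\kappa$ and $\dot N=(S-1)\nabla_NH_\kappa$. At $\kappa=0$ we have $\dot N=F(A)\Pi$, and so

$$\dot A=b\,\nabla F(A),\qquad\dot b=F(A),\qquad A(0)=0,\quad b(0)=b_0.\tag{9}$$

Both $F$ and $\nabla F$ are bounded, so the solution exists for all time. On a compact time interval, solutions depend continuously on $\kappa$ and on the initial point. The conclusions of the theorem are strict inequalities at one time. It therefore suffices to prove them for (9).

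Let $\bar A(\tau)$, for $\tau\in\mathbb R$, solve $\bar A'=\nabla F(\bar A)$ with $\bar A(0)=0$. Put $\phi(\tau)=F(\bar A(\tau))$. Then (9) is solved by $A(t)=\bar A(\tau(t))$ and $b=\dot\tau$, where

$$\ddot\tau=\phi(\tau),\qquad\tau(0)=0,\qquad\dot\tau(0)=b_0.\tag{10}$$

### C.2 The Rows

Let $\phi_i=\sum_{j\le i}w_{ij}\hat g_{ij}$ along $\bar A$. The rows evolve independently, with

$$\bar A_{ij}'=w_{ij}(\hat g_{ij}-\phi_i),\qquad\phi_i'=\sum_{j\le i}w_{ij}^2(\hat g_{ij}-\phi_i)^2.$$

For $\tau\ge0$, the weights in a row are ordered as the values $\hat g_{ij}$ are. Indeed, equal values keep equal weights by uniqueness. When two unequal values have equal weights, the logit of the larger value grows strictly faster.

A maximizing entry therefore has weight at least $1/i$, and $\phi_i'\ge i^{-2}(\max_{j\le i}\hat g_{ij}-\phi_i)^2$. So the row concentrates on its maximizers as $\tau\to\infty$. The same argument for $-\hat g$ shows that it concentrates on its minimizers as $\tau\to-\infty$.

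By Lemma 2, the parent is the unique maximizer in the row of a leaf. If the leaf has an earlier sibling, all minimizers are siblings. Thus the two conclusions of the theorem follow from $\tau\to\infty$ and $\tau\to-\infty$, respectively. The rows of leaves are not constant, so $\phi$ is strictly increasing.

We also need a rate. Fix a leaf $i$, and let $x=w_{i,p(i)}$. Its parent's entry exceeds every other entry in the row by at least $0.08$. For $\tau\ge0$ and $j\ne p(i)$,

$$\bar A_{i,p(i)}'-\bar A_{ij}'=(x-w_{ij})(\hat g_{i,p(i)}-\phi_i)+w_{ij}(\hat g_{i,p(i)}-\hat g_{ij})\ge0.08\,x(1-x).$$

The derivative of $\log\frac x{1-x}$ is an average of these differences. Hence $x'\ge0.08\,x^2(1-x)^2$, which is at least $x^2/200$ while $x\le3/4$. Since $x(0)=1/i$, we have $x\ge3/4$ for $\tau\ge200i$.

At such times $\phi_i\ge0.0495-\zeta$, whereas $\phi_i(0)\le0.09/i+\zeta$. A leaf with $i\ge4$ has therefore gained at least $0.02$. No $\phi_i$ decreases, so for integers $1\le m\le n$,

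$$\phi(1000m)\ge F(0)+0.02(4m-2).$$

By Lemma 2, the right side is positive for $m=\lceil\log T\rceil$. Thus $\phi$ has a unique zero $\tau_*$, and $0<\tau_*\le C\log T$.

### C.3 The Threshold

Let $\Phi(\tau)=\int_0^\tau\phi$, which is minimized at $\tau_*$. Define

$$b_*=\sqrt{-2\Phi(\tau_*)}.$$

Monotonicity of $\phi$ gives $b_*^2\le2|F(0)|\tau_*$. Lemma 7 gives $\phi(\tau)\le F(0)+C_1\tau$ for $\tau\ge0$, and hence $b_*^2\ge F(0)^2/C_1$. Therefore $b_*=\Theta(\log T)$.

Solutions of (10) satisfy $\dot\tau^2=b_0^2+2\Phi(\tau)$. There are three cases.

- If $b_0>b_*$, then $\dot\tau\ge\sqrt{b_0^2-b_*^2}$ at all times, and $\tau\to\infty$.
- If $0<b_0<b_*$, then $\tau$ cannot exceed the point $\tau_0\in(0,\tau_*)$ at which $b_0^2+2\Phi(\tau_0)=0$. So $\ddot\tau\le\phi(\tau_0)<0$ at all times, and $\tau\to-\infty$.
- If $b_0\le0$, then $\tau\le0$ and $\ddot\tau\le\phi(0)<0$ at all times, and again $\tau\to-\infty$. ∎

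## Appendix D. Proof of Theorem 3

**The formula.** Condition on $\pi$. The lower bound on its entries gives $|\pi^k(s'\mid s)-\mu_\pi(s')|\le(1-\gamma)^k$. Conditioning on the last common ancestor shows that token indicators at graph distance $k$ have covariance at most $(1-\gamma)^k$ in absolute value. Different trees are independent. At most $\ell+1$ nodes lie at any given distance from a node.

It follows that $\hat\mu(s')-\mu_\pi(s')$ has $L^2$ norm $O(T^{-1/2})$, and that

$$\tilde u_i=\frac1i\sum_{j\le i}y_j-\mu_\pi(s_T)$$

has $L^2$ norm $O(i^{-1/2})$.

Given the past, each token takes each value with probability at least $\gamma/S$. So $\min_{s'}\hat\mu(s')\ge\gamma/(2S)$ except with probability $O(e^{-cT})$. Let $r_i^0=\pi(s_i\mid s_T)/\mu_\pi(s_i)-1$. At $\beta=0$ we have $|r_i-r_i^0|=O(\|\hat\mu-\mu_\pi\|_\infty+\epsilon)$ on the good event, and $|r_i|\le T$ always. Hence $\|r_i-r_i^0\|_{L^2}=O(T^{-1/2})$.

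Using $\sum_ir_i=0$ and then the Cauchy–Schwarz inequality,

$$F(0)=S\sum_i\mathbb E[r_i\tilde u_i]=S\sum_{i<T}\mathbb E[r_i^0\tilde u_i]+O(1).$$

For $i<T$ we have $\mathbb E[r_i^0\mid\pi,s_T]=0$. Also $S\,\mathbb E[r_i^0y_j]=g_{ij}$ for $j<i$, and $S\,\mathbb E[r_i^0y_i]=\mathbb E\operatorname{tr}\pi-1=0$. This proves the formula.

**The sign.** Suppose $F(0)\ne0$. A run from $\theta=0$ keeps $A^{(1)}=0$ until $\beta$ first leaves zero. Near that time, $\dot\beta$ is zero or has the sign of $F(0)$, by Lemma 1. Lemma 3 then preserves this sign.

**Part 1.** Define $h_j\in\mathbb R^S$ by

$$h_j(s')=\frac{\pi(s'\mid s_j)-\mu_\pi(s')}{\sqrt{\mu_\pi(s')}}.$$

Averaging over $s_i$ given the earlier tokens shows that $g_{ij}=\mathbb E\langle h_{p(i)},h_j\rangle$ for a non-root $i$ and $j<i$. In particular $g_{\rm par}=\mathbb E\|h_j\|^2$, which is positive by Assumption 1. Entries between different trees vanish. It therefore suffices to treat one tree, with positions $t_1<\dots<t_m$.

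Suppose the tree is a directed path, and let $K_a=h_{t_1}+\dots+h_{t_a}$, with $K_0=0$. Its contribution is

$$\sum_{a=1}^{m-1}\frac{\mathbb E\langle h_{t_a},K_a\rangle}{t_{a+1}}=\sum_{a=1}^{m-1}\frac{g_{\rm par}+\mathbb E\|K_a\|^2-\mathbb E\|K_{a-1}\|^2}{2t_{a+1}}\ge\frac{g_{\rm par}}2\sum_{a=2}^m\frac1{t_a}.$$

The inequality is summation by parts, using that $1/t_a$ decreases. This suffices because $\gamma/S\le1/2$.

Now suppose $m\le4$. For $j<k$, the token $s_k$ equals $s_j$ with conditional probability at least $\gamma/S$. Thus $\mathbb E\|h_j+h_k\|^2\ge4\gamma g_{\rm par}/S$. With $\nu=2\gamma g_{\rm par}/S\le g_{\rm par}$, this says

$$\mathbb E\langle h_j,h_k\rangle\ge\nu-g_{\rm par}.$$

The row sums at $t_2,t_3,t_4$, where these positions exist, are therefore at least $g_{\rm par}$, $\nu$ and $2\nu-g_{\rm par}$. Since $1/t_2\ge1/t_4$, the tree contributes at least $\nu\sum_{a=2}^m1/t_a$.

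**Part 2.** In the $a$-th star, $1/i=1/((d+1)a)+O(a^{-2})$. The entries $g_{ij}$ with $j<i$ in that star sum to $d\,g_{\rm par}+\binom d2g_{\rm sib}$. Summing over $a$ completes the proof. ∎
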